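\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\tal}{\tilde{\bm{\alpha}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Xsv}{\mathbf{X}^{\mathrm{sv}}}
\newcommand{\Xtr}{\mathbf{X}^{\mathrm{tr}}}
\DeclareMathOperator{\tr}{tr}

\title{Feature Selection for Linear SVM:\\ A Short Proof by Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paul, Magdon-Ismail and Drineas showed that $36p/\epsilon^2$ deterministically chosen and rescaled features preserve, up to relative error $\epsilon$, the margin of a linear SVM on its $p$ support vectors. They also showed that, for data of rank $\rho$, $O(\rho/\epsilon^2)$ features chosen without the labels preserve the radius--margin ratio. Their proof rests on the sparsification theorem of Batson, Spielman and Srivastava. We give a short proof of both guarantees that assumes no sparsification result. The features are found by increasing a product of two determinants, discounted for each feature in use, and one trace identity shows that this is possible until few features remain. The margin bound then follows by adding two optimality conditions. It is two-sided, holds for every soft-margin parameter, and has $27$ in place of $36$.
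\end{abstract}

\section{Introduction}

Feature selection asks for a few coordinates of the data on which a classifier can be trained with little loss. For the linear Support Vector Machine (SVM), Paul, Magdon-Ismail and Drineas \cite{PMD} gave worst-case guarantees, answering a question of Dasgupta et al.\ \cite{Das}. Their proof has two layers: the spectral sparsification theorem of Batson, Spielman and Srivastava (BSS) \cite{BSS}, which carries most of the difficulty, and a perturbation analysis of the SVM. This paper replaces both layers by shorter arguments that use only elementary linear algebra.

\medskip\noindent\textbf{SVM basics.}
Let the rows of $\mb X\in\mathbb R^{n\times d}$ be the points $\mb x_1,\dots,\mb x_n$, and let $\mb Y$ be the diagonal matrix of their labels $y_i=\pm1$. For a parameter $C>0$, the dual SVM problem is
\begin{equation}\label{eq:svm}
\max_{\al}\ \mb 1^T\al-\tfrac12\,\al^T\mb Y\mb X\mb X^T\mb Y\al
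\qquad\text{subject to}\qquad \mb 1^T\mb Y\al=0,\quad 0\le\alpha_i\le C .
\end{equation}
For separable data we also allow $C=\infty$. A maximizer $\al$ gives the normal vector $\w=\mb X^T\mb Y\al$ and the \emph{margin} $\gamma=1/\norm{\w}$, which is infinite if $\w=\mb 0$. The \emph{radius} of the data is $B=\min_{\mb c}\max_i\norm{\mb x_i-\mb c}$. The classical generalization bounds are governed by $B^2/\gamma^2$.

\medskip\noindent\textbf{Contributions.}
Write $\tilde\gamma$ and $\tilde B$ for the margin and radius after features have been selected and rescaled. The main results of \cite{PMD} are its Theorems 1 and 3. For $\epsilon\in(0,1)$ they provide, in deterministic polynomial time:
\begin{itemize}
\item (supervised) $36p/\epsilon^2$ features with $\tilde\gamma^2\ge(1-\epsilon)\gamma^2$ on the $p$ support vectors;
\item (unsupervised) $O(\rho/\epsilon^2)$ features, independent of the labels, with $\tilde B^2/\tilde\gamma^2\le\frac{1+\epsilon}{1-\epsilon}\,B^2/\gamma^2$ on a training set of rank $\rho$.
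\end{itemize}
Theorems \ref{thm:sup} and \ref{thm:unsup} below prove both guarantees from scratch, with slightly better bounds.

The main step is a new proof of linear-size spectral sparsification. The proof in \cite{BSS} moves two barriers and maintains a potential for each. It needs a shifting lemma for each barrier, involving squared resolvents, and an averaging lemma with a further eigenvalue inequality to reconcile the two. Here the barriers stay fixed and there is one potential. Changing a weight multiplies a determinant by an explicit quadratic, and a weight worth changing is found from $\tr(\mb A^{-1}\mb A)=\rho$ and the pigeonhole principle.

The SVM step also becomes shorter, and it closes a gap. The proof in \cite{PMD} compares optimal values and converts them to margins through $\norm{\w}^2=\sum_i\alpha_i$. This identity holds for a hard margin but can fail for a soft one: for the points $\pm1\in\mathbb R$ with labels $\pm1$ and $C=1/4$, its two sides are $1/4$ and $1/2$. We do not use it.

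Our selection routine differs from the BSS routine named in \cite{PMD}. The theorems are therefore stated for every selection satisfying one spectral condition. They cover the BSS routine as well, with the parameters of \cite{PMD} (see the end of Section \ref{sec:analysis}).

\medskip\noindent\textbf{Related Work.}
The margin and radius arguments of \cite{PMD} follow those of Paul et al.\ \cite{PBMD} for random projections. Our substitute, adding two variational inequalities, is a standard device for proving stability \cite{KS}.

Linear-size sparsification has several proofs besides the original. Allen-Zhu, Liao and Orecchia \cite{ALO} use regret minimization. Reis and Rothvoss \cite{RR} iterate a matrix partial coloring theorem. Lau, Wang and Zhou \cite{LWZ} gave a simpler, deterministic proof of that theorem, and Vaughn \cite{Vau} obtains partial colorings by an elementary randomized argument. Closest in spirit to our proof is that of Friedland \cite{Fri}, who takes a global minimum of two spectral barriers minus a quadratic penalty. His argument is existential and allows additional linear constraints. Like the partial coloring proofs, it works in rounds and sums their errors. Ours needs no rounds, random choices or matrix Hessians.

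The use of two barriers and rank-one updates comes from \cite{BSS}, and the determinant barrier is standard in interior-point methods \cite{NN}. Local improvement of a determinant goes back to Fedorov's exchange method in experimental design \cite{Fed}, analyzed in \cite{MSTX,LZ}. Chang \cite[Supplementary Lemma 3.6]{Cha} removes weights successively while controlling the loss in a single determinant. We have not found the discounted two-sided determinant, or the count by identity \eqref{eq:count}, in earlier work.

\section{Background}

\noindent\textbf{Notation:}
$\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\preceq$ is the positive semidefinite order. The full training matrix is $\Xtr$, and $\Xsv$ consists of its $p$ rows with $\alpha_i>0$. Let $\mb X\ne\mb 0$ be either matrix, and let $\rho$ be its rank. Fix $\mb V\in\mathbb R^{d\times\rho}$ whose columns are an orthonormal basis of the row space of $\mb X$. Its rows $\mb v_1^T,\dots,\mb v_d^T$ correspond to the features, and
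\[
\mb X=\mb X\mb V\mb V^T,\qquad \sum_{j=1}^d\mb v_j\mb v_j^T=\mb I_\rho .
\]
A feature with $\mb v_j=\mb 0$ vanishes on the data. We discard such features, so that every $\mb v_j\neq\mb 0$.

\medskip\noindent\textbf{Selection by weights:}
For a vector of weights $\mb s\in[0,\infty)^d$, let $|\mb s|$ be its number of nonzero entries. Let $\mb R$ be the matrix with columns $\sqrt{s_j}\,\mb e_j$ for $s_j>0$. Then $\mb X\mb R$ consists of $|\mb s|$ rescaled features of $\mb X$, and we denote its margin and radius by $\tilde\gamma$ and $\tilde B$. Put
\[
\mb M=\mb V^T\mb R\mb R^T\mb V=\sum_j s_j\mb v_j\mb v_j^T .
\]
We call $\mb R$ an \emph{$\epsilon$-embedding} of $\mb X$ if
\begin{equation}\label{eq:emb}
(1+\epsilon)^{-1}\mb I\preceq\mb M\preceq(1+\epsilon)\mb I .
\end{equation}
In that case $\mb X\mb R$ and $\mb X$ have the same column space, so separable data remain separable.

\section{The main tool}\label{sec:tool}

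\noindent\textbf{A product of two determinants.}
Let $\delta\in(0,1)$ and $\kappa=\frac{1+\delta}{1-\delta}$. Define
\[
\mb L=\mb M-\kappa^{-1}\mb I,\qquad \mb U=\kappa\mb I-\mb M,\qquad D(\mb s)=\det\mb L\cdot\det\mb U .
\]
Call $\mb s\ge\mb 0$ \emph{feasible} if $\mb L$ and $\mb U$ are positive definite. For feasible $\mb s$, define $m_j>0$ and $h_j\in(-1,1)$ by
\[
\mb v_j^T\mb L^{-1}\mb v_j=m_j(1+h_j),\qquad \mb v_j^T\mb U^{-1}\mb v_j=m_j(1-h_j).
\]
Thus $m_j$ is the mean of the two quadratic forms and $h_j$ is their imbalance.

\begin{lemma}\label{lem:id}
Let $\mb s$ be feasible.
\begin{enumerate}
\item[(a)] Adding $t/m_j$ to $s_j$ multiplies $D$ by
\begin{equation}\label{eq:step}
(1+th_j+t)(1+th_j-t)\ \ge\ 1+2th_j-t^2 .
\end{equation}
The matrices $\mb L,\mb U$ stay positive definite if both factors are positive, in particular if $|t|\le\frac12$.
\item[(b)] We have
\begin{equation}\label{eq:count}
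\sum_j s_jm_j(\delta+h_j)+\sum_j m_j(\delta-h_j)=\rho .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For positive definite $\mb A$, the matrix $\mb A^{-1/2}(\mb A+\tau\mb v\mb v^T)\mb A^{-1/2}$ has one eigenvalue $1+\tau\mb v^T\mb A^{-1}\mb v$, and the others equal $1$. Apply this to $\mb L$ with $\tau=t/m_j$ and to $\mb U$ with $\tau=-t/m_j$.

(b) Since $\mb L=\sum_j(s_j-\kappa^{-1})\mb v_j\mb v_j^T$ and $\mb U=\sum_j(\kappa-s_j)\mb v_j\mb v_j^T$,
\begin{align*}
\rho&=\tr(\mb L^{-1}\mb L)=\sum_j(s_j-\kappa^{-1})\,m_j(1+h_j),\\
\rho&=\tr(\mb U^{-1}\mb U)=\sum_j(\kappa-s_j)\,m_j(1-h_j).
\end{align*}
Average these two equations with weights $\frac{1+\delta}2$ and $\frac{1-\delta}2$, using $(1-\delta)\kappa=1+\delta$.
\end{proof}

By \eqref{eq:count}, when many weights are positive, either a term of the second sum is negative or a positive weight contributes little to the first. Algorithm \ref{alg} raises a weight in the first case and lowers one in the second.

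\begin{algorithm}[ht]
\caption{Determinant feature selection}\label{alg}
\textbf{Input:} the vectors $\mb v_1,\dots,\mb v_d\in\mathbb R^\rho$ and $\epsilon\in(0,1)$.\\
\textbf{Output:} weights $\mb s$ and the corresponding matrix $\mb R$.
\begin{enumerate}
\item Set $\delta=\epsilon/(2+\epsilon)$, so that $\kappa=1+\epsilon$. Set every $s_j=(\kappa+\kappa^{-1})/2$.
\item While $|\mb s|>3\rho/\delta^2$, compute the current $m_j,h_j$ and make one step:
\begin{itemize}
\item If some $j$ has $h_j>\delta$, \emph{raise} $s_j$ to $s_j+\delta/m_j$.
\item Otherwise, among the $j$ with $s_j>0$, choose one minimizing $s_jm_j(\delta+h_j)$, and \emph{lower} $s_j$ to $\max\{0,\ s_j-\delta/m_j\}$.
\end{itemize}
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm \ref{alg} stops within $10d$ steps. It returns an $\epsilon$-embedding with at most $27\rho/\epsilon^2$ features.
\end{lemma}

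\begin{proof}
Note that $\epsilon/3<\delta<1/3$. The initial weights are feasible, and each step has $|t|\le\delta$ in Lemma \ref{lem:id}(a), so the weights stay feasible. On termination, therefore, \eqref{eq:emb} holds and $|\mb s|\le3\rho/\delta^2\le27\rho/\epsilon^2$.

To bound the number of steps, put $\theta=1-\frac34\delta^2$. We show that each step multiplies
\[
F(\mb s)=\theta^{|\mb s|}D(\mb s)
\]
by at least $1+\delta^2/12$.

A raising step has $t=\delta<h_j$, so by \eqref{eq:step} it multiplies $D$ by at least $1+\delta^2$. It adds at most one feature. Hence it multiplies $F$ by at least $\theta(1+\delta^2)\ge1+\delta^2/6$.

In a lowering step, the second sum in \eqref{eq:count} is nonnegative and $|\mb s|>3\rho/\delta^2$. The chosen $j$ therefore has $s_jm_j(\delta+h_j)\le\delta^2/3$. The step subtracts $t/m_j$ from $s_j$, where $t=\min\{\delta,s_jm_j\}$. Since $0<t\le s_jm_j$, we also have $t(\delta+h_j)\le\delta^2/3$. By \eqref{eq:step}, $D$ is multiplied by at least
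\[
1-2th_j-t^2\ \ge\ 1-\tfrac23\delta^2+t(2\delta-t).
\]
If $s_j$ stays positive, then $t=\delta$, and $F$ is multiplied by at least $1+\delta^2/3$. If $s_j$ becomes zero, then $F$ is multiplied by at least $(1-\frac23\delta^2)/\theta\ge1+\delta^2/12$.

Finally, $D$ is the product of $(\lambda-\kappa^{-1})(\kappa-\lambda)$ over the eigenvalues $\lambda$ of $\mb M$. The initial weights maximize each of these factors. So $F$ starts at $\theta^dD_0$, where $D_0$ is the initial value of $D$, and never exceeds $D_0$. Since $(1+\delta^2/12)^{10}\ge1+\frac56\delta^2\ge1/\theta$, there are at most $10d$ steps.
\end{proof}

\noindent\textbf{The constant of BSS.}
The next lemma is not needed for the SVM. It shows that an exact maximizer gives the existence statement of \cite{BSS} with the same constant: condition number at most $\big(\frac{1+\delta}{1-\delta}\big)^2$ from $\rho/\delta^2$ vectors.

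\begin{lemma}\label{lem:exact}
For every $\delta\in(0,1)$ there is a feasible $\mb s$ with $|\mb s|\le\rho/\delta^2$.
\end{lemma}

\begin{proof}
The function $(1-\delta^2)^{|\mb s|}D(\mb s)$ is upper semicontinuous on the compact set $\{\mb s\ge\mb 0:\mb L,\mb U\succeq\mb 0\}$ and positive at $\mb s=\mb 1$. It therefore has a feasible maximizer $\mb s$, to which we apply Lemma \ref{lem:id}(a) three times.
\begin{itemize}
\item If $s_j>0$, then $h_j=0$, since small $t$ of either sign is allowed.
\item If $s_j>0$, then $s_jm_j\ge\delta$. Otherwise deleting feature $j$ keeps feasibility and multiplies $D$ by $1-(s_jm_j)^2>1-\delta^2$.
\item Every $h_j\le\delta$. Otherwise $t=h_j/(1-h_j^2)$ keeps feasibility and multiplies $D$ by $\frac1{1-h_j}\cdot\frac1{1+h_j}>\frac1{1-\delta^2}$.
\end{itemize}
Now \eqref{eq:count} gives $\delta^2|\mb s|\le\rho$.
\end{proof}

\section{Theoretical Analysis}\label{sec:analysis}

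It remains to pass from \eqref{eq:emb} to the margin and the radius. Throughout, $\kappa=1+\epsilon$, and the full and reduced problems have the same labels and the same $C$.

\subsection{Supervised selection preserves the margin}

\begin{theorem}\label{thm:sup}
Let $\epsilon\in(0,1)$. Applied to $\Xsv$, Algorithm \ref{alg} returns a matrix $\mb R$ that selects at most $27p/\epsilon^2$ features. For this $\mb R$, and for any other $\epsilon$-embedding of $\Xsv$, the margins $\gamma$ of $\Xsv$ and $\tilde\gamma$ of $\Xsv\mb R$ satisfy
\[
(1-\epsilon)\gamma^2\ \le\ \frac{\gamma^2}{1+\epsilon}\ \le\ \tilde\gamma^2\ \le\ (1+\epsilon)\gamma^2 .
\]
\end{theorem}

\begin{proof}
Write $\mb X=\Xsv$. Since $\rho\le p$, Lemma \ref{lem:alg} gives the feature count and \eqref{eq:emb}.

Let $\al$ and $\tal$ solve \eqref{eq:svm} for $\mb X$ and $\mb X\mb R$, with normal vectors $\w$ and $\tw$. Put $\mb z=\mb V^T\mb X^T\mb Y\al$ and $\mb u=\mb V^T\mb X^T\mb Y\tal$. Then $\w=\mb V\mb z$ and $\tw=\mb R^T\mb V\mb u$, so
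\[
\norm{\w}=\norm{\mb z},\qquad\norm{\tw}=\norm{\mb M^{1/2}\mb u}.
\]
The two problems have the same convex constraint set. At each maximizer, the derivative of its objective in the direction of the other maximizer is thus nonpositive:
\[
\mb 1^T(\tal-\al)-\mb z^T(\mb u-\mb z)\le0,\qquad
\mb 1^T(\al-\tal)-\mb u^T\mb M(\mb z-\mb u)\le0 .
\]
Adding these inequalities gives
\[
\norm{\w}^2+\norm{\tw}^2\ \le\ \mb z^T\big(\mb M^{-1/2}+\mb M^{1/2}\big)\mb M^{1/2}\mb u
\ \le\ \big(\kappa^{-1/2}+\kappa^{1/2}\big)\norm{\w}\,\norm{\tw},
\]
because $\lambda^{-1/2}+\lambda^{1/2}\le\kappa^{-1/2}+\kappa^{1/2}$ for $\lambda\in[\kappa^{-1},\kappa]$. Equivalently,
\[
\big(\norm{\tw}-\kappa^{-1/2}\norm{\w}\big)\big(\norm{\tw}-\kappa^{1/2}\norm{\w}\big)\le0 .
\]
Hence $\kappa^{-1}\norm{\w}^2\le\norm{\tw}^2\le\kappa\norm{\w}^2$, which is the claim.
\end{proof}

\subsection{Unsupervised selection preserves the geometry}

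\begin{theorem}\label{thm:unsup}
Let $\epsilon\in(0,1)$ and $\rho=\operatorname{rank}(\Xtr)$. Applied to $\Xtr$, Algorithm \ref{alg} returns, without using the labels, a matrix $\mb R$ that selects at most $27\rho/\epsilon^2$ features. For this $\mb R$, and for any other $\epsilon$-embedding of $\Xtr$, the margins and radii of $\Xtr$ and $\Xtr\mb R$ satisfy, for every labeling,
\[
\frac{\tilde B^2}{\tilde\gamma^2}\ \le\ (1+\epsilon)^2\,\frac{B^2}{\gamma^2}\ \le\ \frac{1+\epsilon}{1-\epsilon}\cdot\frac{B^2}{\gamma^2}.
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:alg} gives the feature count and \eqref{eq:emb}. The margin argument of Theorem \ref{thm:sup} uses only \eqref{eq:emb}, so it applies to $\Xtr$ and gives $1/\tilde\gamma^2\le(1+\epsilon)/\gamma^2$. Multiply this by the bound of Theorem \ref{thm:rad} below.
\end{proof}

\subsection{Proof of the radius bound}

\begin{theorem}\label{thm:rad}
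If $\mb R$ is an $\epsilon$-embedding of $\mb X$, then $\tilde B^2\le(1+\epsilon)B^2$.
\end{theorem}

\begin{proof}
Let $\mb c$ be the center of a smallest ball containing the data. Projecting $\mb c$ onto the row space of $\mb X$ increases none of the distances $\norm{\mb x_i-\mb c}$, so we may take $\mb c$ in that space. Then $\mb x_i-\mb c=\mb V\mb q_i$ with $\norm{\mb q_i}\le B$, and
\[
\norm{\mb R^T\mb x_i-\mb R^T\mb c}^2=\mb q_i^T\mb M\mb q_i\le(1+\epsilon)B^2\qquad\text{for every }i. \qedhere
\]
\end{proof}

\noindent\textbf{Other selection routines.}
The proof is now complete. It also applies to the two routines used in \cite{PMD}. With $r$ features, the BSS routine places the eigenvalues of $\mb M$ between $(1-\sqrt{\rho/r})^2$ and $(1+\sqrt{\rho/r})^2$ \cite{BSS}. For $r\ge36\rho/\epsilon^2$ this implies \eqref{eq:emb}, so Theorems 1 and 3 of \cite{PMD} hold as stated there, for every $C$. Likewise, \eqref{eq:emb} holds whenever leverage-score sampling achieves $\norm{\mb M-\mb I}\le\epsilon/2$. This is the event on which the randomized variants in \cite{PMD} rest; we do not reprove the bound on its probability.

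\section{Implementation Issues}

We count real arithmetic operations, given $\mb V$. A step of Algorithm \ref{alg} changes $\mb L^{-1}$ and $\mb U^{-1}$ by rank-one matrices, so all $m_j,h_j$ can be updated in $O(d\rho)$ operations. The total is $O(d^2\rho)$.

The BSS routine in \cite{PMD} takes $O(d\rho^3/\epsilon^2)$ operations, which is linear in $d$. The standard merge-and-reduce scheme \cite{BS} shows that nothing is lost in this respect.

\begin{lemma}
An $\epsilon$-embedding with at most $36\rho/\epsilon^2$ features can be computed deterministically in $O(d\rho^2/\epsilon^2)$ operations.
\end{lemma}

\begin{proof}
After a change of basis in their span, Lemma \ref{lem:alg} applies to any $N$ vectors in $\mathbb R^\rho$. With accuracy $\eta$, it takes $O(N^2\rho)$ operations and returns at most $27\rho/\eta^2$ rescaled vectors. Their sum of outer products is within factors $(1+\eta)^{\pm1}$ of the original sum in the order $\preceq$.

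In round $i=1,2,\dots$, let $d_i$ be the number of surviving vectors, and put $\eta_i=\epsilon/(64i^2)$ and $r_i=\lceil27\rho/\eta_i^2\rceil$. If $d_i>4r_i$, split the vectors into blocks of size between $2r_i$ and $4r_i$, and reduce each block with accuracy $\eta_i$. At most half of the vectors survive. If $d_i\le4r_i$, reduce them all with accuracy $7\epsilon/8$ and stop.

In either case round $i$ costs $O(d_ir_i\rho)=O(2^{-i}i^4d\rho^2/\epsilon^2)$, and these costs sum to $O(d\rho^2/\epsilon^2)$. At most $27(8/7)^2\rho/\epsilon^2<36\rho/\epsilon^2$ vectors remain. The accumulated distortion is at most
\[
(1+\tfrac78\epsilon)\prod_i(1+\eta_i)\le(1+\tfrac78\epsilon)\,e^{\epsilon/32}\le(1+\tfrac78\epsilon)(1+\tfrac1{16}\epsilon)\le1+\epsilon. \qedhere
\]
\end{proof}

\section{Conclusions}

The deterministic guarantees of \cite{PMD} follow from the rank-one determinant formula, the trace identity \eqref{eq:count}, and the first-order optimality conditions of the SVM. The first two of these also prove the sparsification theorem on which the original argument relied. As in \cite{PMD}, the supervised guarantee concerns the support vectors only. It makes no claim about the other training points in the selected features.

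\end{document}
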